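# Sharp smoothness of probabilistic/robust (probust) functions at bifurcations of the index set

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sensitivity results for probust functions with a decision-dependent index set rely on the Aubin property of that set. We ask what happens when the index set bifurcates. We consider smooth data and an index set that violates LICQ at a single nondegenerate, non-isolated index, where the active constraints have a common tangent space of dimension $d$. The random parameter is subject to a rank condition and a boundedness condition; the latter is not needed for affine Gaussian models. We prove that the probust function has Hölder–Zygmund smoothness $1+d/2$, whether or not the Aubin property holds. Along curves crossing the bifurcation transversally, we compute its leading singular term and characterize when this term is nonzero. The exponent is optimal for every such crossing.

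**KEYWORDS** Stochastic optimization; probust constraints; generalized semi-infinite programming; Aubin property; parametric optimization

**AMS CLASSIFICATION** 90C15; 90C31; 90C34

## 1. Introduction

Many optimization problems contain two kinds of uncertain parameters: some come with a probability distribution, while for others only a range is known. If that range depends on the decision $x\in\mathbb R^n$, one is led to the probust function

$$\varphi(x)=\mathbb P\big(g(x,y,\xi)\le 0\quad\forall\,y\in T(x)\big),\tag{1}$$

where $\xi$ is an $m$-dimensional random vector and, typically,

$$T(x)=\{y\in\mathbb R^p\mid h_j(x,y)\le0\quad(j=0,\dots,q)\}.\tag{2}$$

Probability functions can be nonsmooth even if all data are smooth. For finitely many inequalities, differentiability follows from the rank-2 constraint qualification [1,2]. Second derivatives and Lipschitz gradients are studied in [3,4], and fixed infinite index sets in [5]. In a related direction, Azaïs and Wschebor differentiate the distribution of the maximum of a Gaussian field over a fixed set with respect to the level. They do so to any order for one parameter [6], and to low order for several [7].

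Moving index sets were treated by van Ackooij, Henrion and Pérez-Aros [8]. They prove that $\varphi$ is locally Lipschitzian if $T$ has the Aubin property. Differentiability follows under the Linear Independence Constraint Qualification (LICQ) for (2) and a measure zero condition. In [8, Section 4.3] the Aubin property is described as a requirement without which Lipschitz continuity is not to be expected.

However, LICQ cannot be maintained for all decisions. As $x$ moves, holes open in $T(x)$, necks pinch off and vertices are cut away. These events survive small perturbations of the data, and their generic forms are known from the work of Jongen, Jonker and Twilt [9]. At several of them the Aubin property fails. It does not seem to have been asked how smooth $\varphi$ is at such an event.

The aim of this work is to answer that question for smooth data and a single nondegenerate singular index $\bar y$. If $\bar y$ is isolated in $T(\bar x)$, then $\varphi$ may jump. Otherwise, the answer is governed by the dimension $d$ of the common tangent space of the constraints active at $\bar y$. Under a boundedness condition and a rank condition of order $\lfloor d/2\rfloor+4$ on $\nabla_zg$, we show that $\varphi$ has smoothness $1+d/2$. For a scalar decision crossing the bifurcation transversally at $0$, we obtain

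$$\varphi(x)=\gamma\,S(\kappa(x))+\text{a smoother remainder}.$$

Here $\kappa$ is a local coordinate, and $S(s)$ is an explicit nonzero multiple of $s_+^{1+d/2}$, $s_-^{1+d/2}$ or $s^{1+d/2}\log|s|$. The coefficient $\gamma\ge0$ is an explicit integral. It is positive exactly when $\bar y$ is the only active index for some feasible realization of positive density.

The Aubin property thus has no influence on the exponent. An index set in $\mathbb R^3$ may change its topology while $\varphi$ remains twice continuously differentiable, whereas a Lipschitz family of polytopes may produce a kink.

The main idea is to add a small multiple of the random constraint $g$ to the degenerate constraint $h_0$. This does not change the event in (1), but it allows us to freeze the index set on every scale around the bifurcation. We also need a derivative estimate for fixed index sets that is uniform over these scales. Its recursive structure is in the spirit of [6]. Its proof uses Kergin interpolation [10], which was applied to Gaussian fields in [11], and the disjoint normal segments familiar from [12,13]. The two lemmas of Section 3.1 belong to the standard circle of ideas of [9] and of sensitivity analysis without constraint qualifications (see, e.g. [14]). For the analogous singularities of volumes of sublevel sets we refer to [15].

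Section 2 collects the assumptions. Section 3 provides a normal form, the estimate for fixed index sets and the solution of a quadratic model problem. Section 4 contains the main result, a discussion of its hypotheses and an application.

## 2. Basic assumptions and concepts

'Smooth' means $C^\infty$. We write $s_\pm:=\max\{\pm s,0\}$ and, for a symmetric matrix $Q$, $Q[\eta]:=\frac12\langle Q\eta,\eta\rangle$. Constants $C$ may change from line to line. We fix a decision $\bar x$ and put

$$K(x):=\{z\mid g(x,y,z)\le0\ \ \forall\,y\in T(x)\},\qquad \mathcal A(z):=\{y\in T(\bar x)\mid g(\bar x,y,z)=0\}.$$

**Definition 2.1:** A point $\bar y\in T(\bar x)$ is a *simple singular index of dimension* $d\in\{0,\dots,p\}$ if, after renumbering, the active constraints are $h_0$ and $h_j$ for $j\in J:=\{1,\dots,p-d\}$, and the following hold at $(\bar x,\bar y)$:

1. The gradients $\nabla_yh_j$ $(j\in J)$ are linearly independent.
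2. There are nonzero numbers $\mu_j$ such that $\mathcal L:=h_0+\sum_{j\in J}\mu_jh_j$ satisfies $\nabla_y\mathcal L=0$.
3. The restriction $Q$ of $\nabla^2_y\mathcal L$ to $\mathcal T:=\{\nabla_yh_j\mid j\in J\}^\perp$ is nonsingular.

This is the way in which LICQ fails in generic one-parameter families [9]. For $x$ near $\bar x$, the restriction of $h_0(x,\cdot)$ to $\{h_j(x,\cdot)=0\ (j\in J)\}$ has a unique critical point near $\bar y$. We denote the critical value by $-\kappa(x)$. Then $\kappa$ is smooth, $\kappa(\bar x)=0$ and $\nabla\kappa(\bar x)=-\nabla_x\mathcal L(\bar x,\bar y)$.

The Mangasarian–Fromovitz Constraint Qualification (MFCQ) holds at $\bar y$ if and only if some $\mu_j$ is negative. If all $\mu_j>0$ and $\nabla\kappa(\bar x)\ne0$, the Aubin property fails. Indeed, $\mathcal L(x,\cdot)\le0$ on $T(x)$, so the distance of $\bar y$ from $T(\bar x-t\nabla\kappa(\bar x))$ is at least of order $\sqrt t$ for small $t>0$. Finally, $\bar y$ is isolated in $T(\bar x)$ if and only if all $\mu_j>0$ and $Q$ is positive definite.

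Our standing assumptions are:

- **(A1)** The functions $g$ and $h_j$ are smooth, and $T$ is locally bounded at $\bar x$.
- **(A2)** $\xi$ has a smooth density $f$, and the sets $K(x)\cap\operatorname{supp}f$ lie in a common compact set for $x$ near $\bar x$.
- **(A3)** $T(\bar x)$ contains a simple singular index $\bar y$ of dimension $d$, and LICQ holds at all its other points.
- **(A4)** $\bar y$ is not isolated in $T(\bar x)$.

No convexity is assumed. Throughout, $\alpha:=1+d/2$.

**Definition 2.2:** A smooth map $U:\mathbb R^p\to\mathbb R^m$ has *rank $N$ on a set $\mathcal A$* if, for all distinct $y_1,\dots,y_l\in\mathcal A$ and positive integers with $n_1+\dots+n_l\le N$, the vectors
$$\partial^\nu U(y_i)\qquad(|\nu|<n_i,\ i=1,\dots,l)$$
are linearly independent. The *rank-$N$-CQ* holds if $\nabla_zg(\bar x,\cdot,z)$ has rank $N$ on $\mathcal A(z)$ for every $z\in K(\bar x)\cap\operatorname{supp}f$.

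For $N=2$ this is the condition of [1,2], extended to colliding indices. In algebraic geometry such conditions are known as jet ampleness. They are invariant under smooth changes of the variables $y$ and $z$.

A continuous function $F$ belongs locally to the Hölder–Zygmund class $C_*^\beta$ if its differences of some order $k>\beta$ satisfy $|\Delta_t^kF|\le C|t|^\beta$. For non-integer $\beta$ this is the Hölder class $C^{\lfloor\beta\rfloor,\beta-\lfloor\beta\rfloor}$ [16, Section 2.5].

Let $Q$ have $d_+$ positive and $d_-$ negative eigenvalues. With empty determinants equal to one, define

$$S(s):=\frac{(2\pi)^{d/2}}{\Gamma(\alpha+1)\,|\det Q|^{1/2}}\cdot\begin{cases}(-1)^{d_-/2}\,s_+^\alpha& d_-\text{ even},\\ (-1)^{d_+/2}\,s_-^\alpha& d_-\text{ odd},\ d_+\text{ even},\\ (-1)^{(d_-+1)/2}\,\pi^{-1}s^\alpha\log|s|& d_-,\,d_+\text{ odd}.\end{cases}\tag{3}$$

This function is not of class $C_*^\beta$ at $0$ for any $\beta>\alpha$. By the standard Fourier transforms of $s_\pm^a$ and $\log|s|$, the transform of $S''$ equals, for $\tau\ne0$,
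$$F_Q(\tau):=(2\pi/|\tau|)^{d/2}\,|\det Q|^{-1/2}\,e^{-i\pi(d_+-d_-)\operatorname{sgn}(\tau)/4}.$$

We shall use two classical facts. The first is the stationary phase estimate [17, Lemma 7.7.3]. For nonsingular symmetric $\tilde Q$ and $a\in C_c^\infty(\mathbb R^d)$,

$$\Big|\int a(\nu)e^{-i\tau\tilde Q[\nu]}\,d\nu-a(0)F_{\tilde Q}(\tau)\Big|\le C_d\big(\|\tilde Q^{-1}\|/|\tau|\big)^{\alpha}\|a\|_{H^{d+3}}.\tag{4}$$

The second is the S-lemma [18]. Let $F,H$ be polynomials of degree at most two, and let $H$ take a negative value. Then $F\le0$ on $\{H\le0\}$ if and only if $F\le\lambda H$ everywhere for some $\lambda\ge0$.

## 3. Stability properties

### 3.1. Normal form and exact penalization

We may assume that $\bar x=0$. After a diffeomorphism of $\mathbb R^p$ we may also assume that $\bar y=0$ and $y=(w,\eta)\in\mathbb R^{p-d}\times\mathbb R^d$. Here, near $0$, $w_j=-h_j(0,y)$, and $\eta$ is the orthogonal projection onto $\mathcal T$ of the original variable $y-\bar y$. Fix a closed ball $\mathbb B$ whose interior contains $T(x)$ for all small $x$, and set
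$$h:=h_0(0,\cdot),\qquad Y:=\{y\in\mathbb B\mid h_j(0,y)\le0\ (j\ge1)\},\qquad T_s:=\{y\in Y\mid h(y)\le s\}.$$

Near $0$, the set $Y$ coincides with $\hat Y:=\{w\ge0\}$. Let $\omega$ be a smooth function that is positive on $Y\setminus\{0\}$ and equals $\hat\omega:=\sum_jw_j+|\eta|^2$ near $0$. On $Y$ we have
$$h=\hat h+O(\omega^{3/2}),\qquad\hat h(y):=\langle\mu,w\rangle+Q[\eta].$$
Moreover, every smooth function $e$ satisfies

$$|e(y)|\le|e(0)|+C|\nabla_\eta e(0)|\,\omega(y)^{1/2}+C\|e\|_{C^2}\,\omega(y)\qquad(y\in Y).\tag{5}$$

Norms of functions of $y$ are taken on $\mathbb B$. We write $\mathcal I$ for the space of smooth $e$ with $e(0)=0$ and $\nabla_\eta e(0)=0$. By (A4), $\hat h$ takes negative values on $\hat Y$, and $T_s\neq\emptyset$ for small $|s|$.

**Lemma 3.1:** *Let $\tilde h_j(a,a',y)$ be smooth, with $\tilde h_j(0,a',\cdot)=h_j(0,\cdot)$ for all $a'$. Let $y^*(a,a')$ be the critical point near $0$ of $\tilde h_0$ on $\{\tilde h_j=0\ (j\in J)\}$, and let $-\tilde\kappa(a,a')$ be the critical value. For small $(a,a')$ there is a smooth family of diffeomorphisms $\Phi_{a,a'}$ of $\mathbb R^p$ such that $\Phi_{0,a'}=\mathrm{id}$, $\Phi_{a,a'}(0)=y^*$ and, for small $|s|$,*
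$$\Phi_{a,a'}(T_{s+\tilde\kappa})=\{y\in\mathbb B\mid\tilde h_0\le s,\ \tilde h_j\le0\ (j\ge1)\}.$$
*Near $0$, $\Phi_{a,a'}$ maps $\{w=0\}$ into $\{\tilde h_j=0\ (j\in J)\}$.*

**Proof:** Replacing $\tilde h_0$ by $\tilde h_0+\tilde\kappa$, we may assume that $\tilde\kappa=0$. For each $i$ we seek a compactly supported field $W_i(a,a',y)$ for which $D_i:=\partial_{a_i}+W_i\cdot\nabla_y$ has two properties:

- near $T_0$, $D_i\tilde h_j$ is a smooth multiple of $\tilde h_j$ for $j\ge1$;
- near $T_0\cap\{h=0\}$, $D_i\tilde h_0=0$.

These conditions are affine in $W_i$, so local solutions can be glued by a partition of unity. Near a point satisfying LICQ, we solve $D_i\tilde h_j=0$ for the active $j$.

Near $0$, use the coordinates $w_j=-\tilde h_j$ and $\eta$. Since all $\mu_j\ne0$ and $Q$ is nonsingular, the functions $w_j\partial_{w_j}\tilde h_0$ and $\partial_{\eta_l}\tilde h_0$ form a coordinate system centred at $y^*$. The derivative $\partial_{a_i}\tilde h_0$, taken at fixed $(w,\eta)$, vanishes at $y^*$ because the critical value is constant. By Hadamard's lemma it is a smooth combination of those functions, which yields $W_i$.

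Let $\Phi_{a,a'}$ be the time-one map of the field $\sum_ia_iW_i(\tau a,a',\cdot)$, $\tau\in[0,1]$. It is close to the identity. Near $T_0$, the flow preserves the signs of $\tilde h_j$ $(j\ge1)$ and the small values of $\tilde h_0$. It therefore also preserves the critical point. Both sets in the assertion lie in an arbitrarily small neighbourhood of $T_0$ when the parameters are small, and the claim follows. ∎

We apply the lemma with $a=x$ and replace $g(x,y,z)$ by $g(x,\Phi_x(y),z)$. This changes nothing at $x=0$. Hence, from now on,

$$T(x)=T_{\kappa(x)}.\tag{6}$$

**Lemma 3.2:** *There are $\varepsilon,L_0>0$ with the following property. If $\|H-h\|_{C^2}\le\varepsilon$ and $F\in C^2$ is nonpositive on $Y\cap\{H\le0\}$, then*
$$F\le L_0\|F\|_{C^2}\,H_+\quad\text{on }Y.$$

**Proof:** Let $\|F\|_{C^2}=1$. By compactness it suffices to argue near a point $y'\in Y$. The case $h(y')\ne0$ is trivial. So let $h(y')=0$, and consider $y\in Y$ near $y'$ with $H(y)>0$.

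If MFCQ holds at $y'$, moving from $y$ in an MFCQ direction reaches $Y\cap\{H\le0\}$ within distance $CH(y)$. This gives the claim.

Otherwise $y'=0$, and by (A4) there is $e$ with $Q[e]<0$. The function $t\mapsto H(y+t(0,e))$ is uniformly concave on a fixed small interval and negative at its ends. Thus it has zeros $t_-<0<t_+$, and the corresponding segment lies in $Y$. For large $L_0$, the function $F-L_0H$ is convex on this segment and nonpositive at its ends. Hence $F(y)\le L_0H(y)$. ∎

Let $g_T(x,z):=\max_{T(x)}g(x,\cdot,z)$. Applying Lemma 3.2 to $F=g-g_T$ gives, for small $x$, bounded $z$ and large $L$,

$$g_T(x,z)=\max_{y\in Y}\big\{g(x,y,z)-L(h(y)-\kappa(x))_+\big\}.\tag{7}$$

In particular, $g_T$ is locally Lipschitzian.

### 3.2. Estimates for a fixed index set

**Lemma 3.3:** *Let $U(a,y)\in\mathbb R^m$ be smooth, and let $U(0,\cdot)$ have rank $N$ on a compact set $\mathcal A\subset\operatorname{int}\mathbb B$. There are a compact neighbourhood $\Omega$ of $\mathcal A$ and, for small $a$ and all $\mathbf y\in(\mathbb R^p)^N$, linear maps $e\mapsto v(a,\mathbf y,e)\in\mathbb R^m$ such that:*

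1. *$|v|\le C\|e\|_{C^{N-1}}$. Moreover, $v$ is smooth in $(a,\mathbf y)$ and in any parameters on which $e$ depends smoothly, and it has compact support in $\mathbf y$.*
2. *If $\mathbf y\in\Omega^N$, then $\langle U(a,\cdot),v\rangle-e$ vanishes at $y_1,\dots,y_N$. If $y_1=y_2$, its gradient vanishes at $y_1$ too.*

**Proof:** Define the symmetric $(j-1)$-linear forms
$$[y_1,\dots,y_j]e:=\int D^{j-1}e\Big(\sum_it_iy_i\Big)\,dt,$$
where the integral is over the standard simplex. The Newton form of Kergin interpolation [10] gives
$$e(y_l)=\sum_{j=1}^l\big([y_1,\dots,y_j]e\big)(y_l-y_1,\dots,y_l-y_{j-1}).$$
So if these forms vanish for $j=1,\dots,l$, then $e$ vanishes at $y_1,\dots,y_l$. Also, $[y,y]e=De(y)$.

Fix $\bar{\mathbf y}\in\mathcal A^N$ and group the positions according to coinciding entries. For $\mathbf y$ near $\bar{\mathbf y}$, let $\mathcal D_{\mathbf y}e$ list the above forms for the initial segments of each group. At $(0,\bar{\mathbf y})$, the linear map $v\mapsto\mathcal D_{\mathbf y}\langle U(a,\cdot),v\rangle$ is onto by the rank condition. Hence it has a smooth right inverse nearby. Applying this inverse to $\mathcal D_{\mathbf y}e$ solves the problem locally. The conditions are affine in $v$, so a partition of unity near $\mathcal A^N$ completes the proof. ∎

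In the next result it is essential that the constants do not depend on the index set $E$, nor on any modulus of continuity of $G$ in $y$.

**Proposition 3.4:** *Let $k\ge1$, let $E\subseteq\mathbb B$ be compact, and let $\Sigma$ and $Z\subset\mathbb R^m$ be open balls. Let $G_y(\sigma,\zeta)$ be smooth on $\Sigma\times Z$ and continuous in $y\in E$, and put $u_y:=\nabla_\zeta G_y$. Assume that, on $\Sigma\times Z$:*

*(a) $|u_y|+\|\nabla_\zeta^2G_y\|\le C_0$ for all $y\in E$.*

*(b) For all $y_1,\dots,y_k\in E$ and all smooth $e$ there is $v$ with $\langle u_{y_j},v\rangle=e(y_j)$ for all $j$ and $|v|\le C_0\|e\|_{C^{k+1}}$.*

*Then, for all $\sigma\in\Sigma$ and $\varepsilon>0$,*
$$\operatorname{vol}\{\zeta\in Z\mid|\max\nolimits_{y\in E}G_y(\sigma,\zeta)|\le\varepsilon\}\le C\varepsilon.\tag{8}$$

*Assume in addition:*

*(c) For each $i$ and each $l\le k$ there is a smooth field $V_l^i(\sigma,\zeta,y_1,\dots,y_l)$, bounded together with all its derivatives, such that $\partial_{\sigma_i}G_{y_j}+\langle u_{y_j},V_l^i\rangle=0$ for $j\le l$ whenever $y_1,\dots,y_l\in E$.*

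*Then, for every smooth $\psi$ with bounded derivatives that vanishes for $\zeta$ outside a compact subset of $Z$, the function*
$$\Psi(\sigma):=\int_Z\psi(\sigma,\zeta)\,\mathbf 1\{G_y(\sigma,\zeta)\le0\ \ \forall\,y\in E\}\,d\zeta$$
*is of class $C^{k-1,1}$. The constant in (8) and the norm of $\Psi$ are bounded in terms of $k$, $C_0$, the balls, and the bounds on $\psi$, $V_l^i$ and their derivatives.*

**Proof:** Let $E$ first be finite. Let $\delta$ be a smooth probability density supported in a small interval $[0,\varepsilon']$, and put $\Theta(t):=\int_t^\infty\delta$. For a tuple $\mathbf y=(y_1,\dots,y_l)$ of distinct points of $E$, set
$$u_{\mathbf y}:=u_{y_1}\wedge\dots\wedge u_{y_l},\qquad\Pi_{\mathbf y}:=\prod_{y\in\mathbf y}\delta(G_y)\prod_{y\in E\setminus\mathbf y}\Theta(G_y).$$

*Step 1.* We claim that, for $1\le l\le k$,
$$\sum_{\mathbf y}\int_Z|u_{\mathbf y}|^2\,\Pi_{\mathbf y}\,d\zeta\le C.\tag{9}$$
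It suffices to sum over unordered tuples. Let $c_y$ $(y\in E)$ be independent random variables with density $\delta$, and define
$$F_{\mathbf y}(c):=\{\zeta\in Z\mid G_y=c_y\ (y\in\mathbf y),\ G_y<c_y\ (y\notin\mathbf y)\}.$$
These sets are manifolds, since (b) makes $u_{y_1},\dots,u_{y_l}$ independent. By the coarea formula, the sum in (9) is the expectation of
$$\sum_{\mathbf y}\int_{F_{\mathbf y}(c)}|u_{\mathbf y}|\,d\mathcal H^{m-l}.$$

Fix $c$ and put $t_0:=1/(2kC_0)$. On the disjoint union of the sets $F_{\mathbf y}(c)\times(0,t_0)^l$, consider the map
$$(\zeta,t)\mapsto\zeta^*:=\zeta+\sum_jt_ju_{y_j}(\zeta).$$
By (a), the function $\frac12|\cdot-\zeta^*|^2+\sum_jt_j(G_{y_j}-c_{y_j})$ is strictly convex on $Z$, and it is stationary at $\zeta$. Thus $\zeta$ is the unique point of $\{G_y\le c_y\ \forall y\in E\}$ nearest to $\zeta^*$. In turn, $\zeta$ determines $\mathbf y$ and $t$, so the map is injective. Its Jacobian is at least $2^{-m}|u_{\mathbf y}|$, and its image lies within distance one of $Z$. The area formula gives (9).

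By (b) with $e=1$, we have $|u_y|\ge1/C_0$. So (9) with $l=1$, applied to $G_y-t$, shows that $t\mapsto\int_Z\prod_y\Theta(G_y-t)\,d\zeta$ has Lipschitz constant at most $C$.

*Step 2.* Consider a smooth map $B(\sigma,\zeta,\mathbf y)$ with values in $\bigwedge^l\mathbb R^m$, with bounded derivatives and the same support property as $\psi$. Put
$$I_l[B]:=\sum_{\mathbf y}\int_Z\langle B,u_{\mathbf y}\rangle\,\Pi_{\mathbf y}\,d\zeta,$$
where the sum is over ordered tuples. Fix $i$ and $l<k$. Write $V_l:=V_l^i$, $V_0:=0$ and $D:=\partial_{\sigma_i}+V_l\cdot\nabla_\zeta$.

For $y\in\mathbf y$ we have $DG_y=0$. Differentiating this in $\zeta$ gives $Du_y=-(D_\zeta V_l)^Tu_y$. For $y\notin\mathbf y$, (c) gives
$$DG_y=-\langle u_y,v\rangle,\qquad v:=V_{l+1}(\mathbf y,y)-V_l(\mathbf y).$$
The vector $v$ is orthogonal to $u_{y_1},\dots,u_{y_l}$, so
$$\langle B,u_{\mathbf y}\rangle\langle v,u_y\rangle=\langle B\wedge v,\,u_{\mathbf y}\wedge u_y\rangle.$$
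Integration by parts now yields
$$\partial_{\sigma_i}I_l[B]=I_l\big[DB+(\operatorname{div}_\zeta V_l)B-(D_\zeta V_l)B\big]+I_{l+1}\big[B\wedge(V_{l+1}-V_l)\big],$$
where the matrix $D_\zeta V_l$ acts on $B$ as a derivation. Hence each derivative of $I_0[\psi]$ of order at most $k$ is a sum of terms $I_l[B]$ with $0\le l\le k$. The maps $B$ are fixed polynomials in the derivatives of $\psi$ and of the fields in (c).

*Step 3.* Since $u_{\mathbf y}$ is alternating in $\mathbf y$, we may replace $B$ by its alternating part $\operatorname{Alt}B$. After a cutoff outside $\mathbb B^l$, expand $B$ in a Fourier series in $\mathbf y$. The coefficients $B_\nu$ decay rapidly, and
$$\operatorname{Alt}B=\frac1{l!}\sum_\nu B_\nu\det\big[e^{i\langle\nu_j,y_{j'}\rangle}\big]_{j,j'}.$$
By (b), applied to real and imaginary parts, the determinant equals $\langle u_{\mathbf y},v_1\wedge\dots\wedge v_l\rangle$ with $|v_j|\le C(1+|\nu_j|)^{k+1}$. Therefore $|\operatorname{Alt}B|\le C|u_{\mathbf y}|$, and (9) gives $|I_l[B]|\le C$.

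Thus $I_0[\psi]$ is bounded in $C^k$, independently of $\delta$ and $E$. Let $\varepsilon'\to0$, and then let finite sets increase to a dense subset of the given $E$. The integrals converge pointwise by dominated convergence. The $C^{k-1,1}$ bound and the Lipschitz bound from Step 1 pass to the limit, which proves both assertions. ∎

### 3.3. The quadratic model

For a symmetric $d\times d$ matrix $A$ and $b\in\mathbb R^{p-d}$, put $\hat g(y):=\langle b,w\rangle+A[\eta]$ and
$$\hat K(s):=\{(z_0,z_1)\in\mathbb R\times\mathbb R^d\mid z_0+\langle z_1,\eta\rangle+\hat g(y)\le0\ \ \forall\,y\in\hat Y:\hat h(y)\le s\}.$$
Further, let $P_\lambda:=\lambda Q-A$ and
$$\Lambda:=\{\lambda\ge0\mid\lambda\mu\ge b,\ P_\lambda\succeq0\},\qquad\gamma(A,b):=\int_\Lambda\det P_\lambda\,d\lambda.\tag{10}$$

The set $\Lambda$ consists of those $\lambda\ge0$ for which $\hat g\le\lambda\hat h$ on $\hat Y$. Since $\hat h$ takes a negative value, $\Lambda$ is empty or a compact interval, and it is uniformly bounded for bounded $(A,b)$.

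Writing each $w_j$ as a square, we infer from the S-lemma that $(z_0,z_1)\in\hat K(s)$ if and only if

$$z_0+\langle z_1,\eta\rangle+\hat g\le\lambda(\hat h-s)\quad\text{on }\hat Y\text{ for some }\lambda\in\Lambda.\tag{11}$$

In particular, $z_1$ is bounded on $\hat K(s)$ whenever $s$, $z_0$, $A$ and $b$ are.

**Lemma 3.5:** *Let $\chi\in C_c^\infty(\mathbb R^2)$ be equal to one near the origin, and put*
$$\phi(s):=\int_{\hat K(s)}\chi(s,z_0)\,dz_0\,dz_1.$$
*Then $\phi-\gamma(A,b)S$ is bounded in $C_*^{\alpha+1/4}$ on a fixed neighbourhood of $0$, uniformly for bounded $(A,b)$.*

**Proof:** We may assume that $\Lambda=[\lambda_-,\lambda_+]\ne\emptyset$. Since $Q$ is nonsingular, only finitely many $P_\lambda$ are singular. We discard the null set of $z_1$ lying in their ranges. Condition (11) then reads $z_0+\min_\Lambda\varrho\le0$, where
$$\varrho(\lambda):=\lambda s+P_\lambda^{-1}[z_1]$$
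and $\varrho:=+\infty$ at singular $P_\lambda$. The function $\varrho$ is convex and lower semicontinuous on $\Lambda$, and it is finite in the interior. Counting the endpoints of its sublevel intervals gives, for all but finitely many $z_0$,

$$2\cdot\mathbf 1_{\hat K(s)}(z_0,z_1)=\sum_\pm\mathbf 1\{\varrho(\lambda_\pm)\le-z_0\}+\#\{\lambda\in\operatorname{int}\Lambda\mid\varrho(\lambda)=-z_0\}.\tag{12}$$

Integrate (12) against $\chi$ and substitute $z_1=P_\lambda^{1/2}\nu$. Each of the first two terms gives either zero or
$$(\det P_\lambda)^{1/2}\int\!\!\int_0^\infty\chi\big(s,-\lambda s-\tfrac12|\nu|^2-t\big)\,dt\,d\nu\qquad(\lambda=\lambda_\pm),$$
which is uniformly smooth in $s$. By the one-dimensional area formula, the last term gives $\int_\Lambda\Xi_\lambda(s,s)\,d\lambda$, where
$$\Xi_\lambda(s',s):=(\det P_\lambda)^{1/2}\int\chi\big(s',-\lambda s'-\tfrac12|\nu|^2\big)\,\big|s-Q_\lambda[\nu]\big|\,d\nu,\qquad Q_\lambda:=P_\lambda^{-1/2}QP_\lambda^{-1/2}.$$

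First consider $\int_\Lambda\Xi_\lambda(s',0)\,d\lambda$. Each of its derivatives is bounded by a multiple of
$$\int_\Lambda(\det P_\lambda)^{1/2}\int_{|\nu|\le C}|Q_\lambda[\nu]|\,d\nu\,d\lambda.$$
By (12) with $s=0$, this is at most twice the volume of $\hat K(0)\cap\{|z_0|\le C^2/2\}$. So this term is uniformly smooth as well.

It remains to consider, for small $s'$,
$$D(s',s):=\tfrac12\Xi_\lambda(s',s)-\tfrac12\Xi_\lambda(s',0)-\det P_\lambda\,S(s),$$
which is locally bounded, uniformly in $\lambda$, $A$ and $b$. The distribution $\frac12\partial_s^2\Xi_\lambda$ is a measure of bounded total variation, with Fourier transform
$$(\det P_\lambda)^{1/2}\int\chi\big(s',-\lambda s'-\tfrac12|\nu|^2\big)\,e^{-i\tau Q_\lambda[\nu]}\,d\nu.$$
We have $\|Q_\lambda^{-1}\|\le C$ and $(\det P_\lambda)^{1/2}F_{Q_\lambda}=\det P_\lambda\,F_Q$. Also $\chi(s',-\lambda s')=1$. Hence, by (4), the Fourier transform of $\partial_s^2D$ is $O(|\tau|^{-\alpha})$ for $|\tau|\ge1$, uniformly.

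The high-frequency part of $D(s',\cdot)$ therefore has a transform of order $|\tau|^{-\alpha-2}$, so it is bounded in $C_*^{\alpha+1/4}$. The low-frequency part is locally uniformly smooth. The same argument applies to all $s'$-derivatives of $D$, for which the leading term in (4) vanishes. Thus $s\mapsto D(s,s)$ is bounded in $C_*^{\alpha+1/4}$. Integrating over $\Lambda$ completes the proof. ∎

## 4. Smoothness of the probability function φ

### 4.1. Preparatory results

In this subsection we assume the rank-$(k+2)$-CQ for some $k\ge1$. Let
$$K^*:=\{z\in K(0)\cap\operatorname{supp}f\mid g(0,0,z)=0\}$$
be the set of feasible realizations at which the singular index is active. Fix $\bar z\in K^*$. Lemma 3.2 gives $g(0,(0,\eta),\bar z)\le C|\eta|^2$, whence $\nabla_\eta g(0,0,\bar z)=0$. By the rank condition, the functions
$$z_0:=g(x,0,z),\qquad z_1:=\nabla_\eta g(x,0,z)$$
can be completed to coordinates $(z_0,z_1,z')$ near $\bar z$. These depend smoothly on $x$, and we arrange that $\bar z$ is the origin for $x=0$. We work in a relatively compact part of this chart and rescale by

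$$z=(r^2\zeta_0,\ r\zeta_1,\ \zeta'),\qquad\omega_r:=r^2+\omega.\tag{13}$$

**Lemma 4.1:** *Let $G(r,\sigma,y,\zeta)$ be smooth for all $y$ and for $(r,\sigma,\zeta)$ near $(0,\bar\sigma,\bar\zeta)$, where $\bar\zeta'=0$. Suppose that*
$$G|_{y=0}=r^2\zeta_0,\qquad\nabla_\eta G|_{y=0}=r\zeta_1,\qquad G(0,\bar\sigma,y,\zeta)=g(0,y,(0,0,\zeta')).$$
*Then there are a compact neighbourhood $\Omega$ of $\mathcal A(\bar z)$ and balls $\Sigma\ni\bar\sigma$, $Z\ni\bar\zeta$ such that, for small $r>0$, the function $G/\omega_r$ satisfies (a)–(c) of Proposition 3.4 on $\Omega\cap Y$, with bounds independent of $r$. Moreover, $G$ is bounded above by a negative constant on $T_s\setminus\Omega$ for small $|s|$.*

**Proof:** Condition (a) follows from (5), applied to the $\zeta$-derivatives of $G$.

Apply Lemma 3.3 with $N=k+2$ to
$$U:=\big(\nabla_{(z_0,z_1)}g(0,y,\bar z),\ \nabla_{\zeta'}G\big).$$
At the base point, $U$ equals $\nabla_zg(0,y,\bar z)$. Use the nodes $0,0,y_1,\dots,y_k$, repeating a node if there are fewer than $k$.

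If $e\in\mathcal I$, then $\langle U,v\rangle\in\mathcal I$ because of the double node. The components of $\nabla_{\zeta'}G$ belong to $\mathcal I$, so the choice of the coordinates $z_0,z_1$ forces $v_0=0$ and $v_1=0$. Thus every $e\in\mathcal I$ is interpolated at $y_1,\dots,y_k$ by $\langle\nabla_{\zeta'}G,v'\rangle$. The vector $v'$ is smooth in all parameters, including $r$ at $r=0$. Taking $e=-\partial_{\sigma_i}G\in\mathcal I$ proves (c).

For (b), given any smooth $e$, put $v_0:=e(0)$ and $v_1:=r\nabla_\eta e(0)$. The function
$$\omega_re-v_0\,\partial_{\zeta_0}G-\langle v_1,\nabla_{\zeta_1}G\rangle$$
belongs to $\mathcal I$ and has $C^{k+1}$ norm at most $C\|e\|_{C^{k+1}}$. Interpolating it as above yields $v'$.

The last assertion follows by compactness, after shrinking the balls. ∎

Choose a smooth radial function $\beta\ge0$ on $\mathbb R^2$, supported in $1\le|(s,\zeta_0)|\le2$, such that
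$$\int_0^\infty\beta(s/r^2,z_0/r^2)\,\frac{dr}r=1\qquad\text{for }(s,z_0)\ne0.$$
For a smooth weight $\psi(x,z)$ supported in the chart and in $|z'|\le\rho$, define, with $z$ as in (13),
$$\Psi_r(s,x):=\int\beta(s,\zeta_0)\,\psi(x,z)\,\mathbf 1\{g(x,\cdot,z)\le0\text{ on }T_{r^2s}\}\,d\zeta.$$
Evaluating the inequality of Lemma 3.2 at $y=(0,r\eta)$ with $|\eta|=1$ shows that the integrand vanishes unless $|\zeta_1|\le C_1$. The constant $C_1$ is independent of $r$.

The following lemma is the key to the main result.

**Lemma 4.2:** *There are $\rho,r_0>0$, independent of $\psi$, such that the functions $\Psi_r$ $(0<r\le r_0)$ are uniformly bounded in $C^{k-1,1}$ for $s\in\mathbb R$ and small $x$.*

**Proof:** By compactness and a partition of unity, we may localize near a base point $r=0$, $x=0$, $s=\bar s$, $\zeta=(\bar\zeta_0,\bar\zeta_1,0)$, where $(\bar s,\bar\zeta_0)\ne0$.

*Step 1: changing the index set.* For small $t,\theta$, put
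$$H^0:=h-r^2s,\qquad H:=(1+\theta)H^0+t\,g(x,\cdot,z).$$
We claim that
$$g\le0\text{ on }Y\cap\{H^0\le0\}\iff g\le0\text{ on }Y\cap\{H\le0\}.\tag{14}$$
Let $y\in Y$ with $g(x,y,z)>0$, and let $L>0$ be an upper bound for $L_0\|g\|_{C^2}$. If the left-hand statement holds, Lemma 3.2 gives $H^0(y)\ge g/L$. Hence $H(y)>0$ when $|t|<(1+\theta)/L$. If the right-hand statement holds, Lemma 3.2 gives $H(y)\ge g/L$. Hence $(1+\theta)H^0(y)=H(y)-tg>0$ when $|t|<1/L$. This proves (14).

*Step 2: freezing the index set.* Apply Lemma 3.1 with $a=(t,\theta)$ and $a'=(x,z)$ to $\tilde h_0=(1+\theta)h+tg$, leaving the other constraints unchanged. The critical point has the form $y^*=(0,\eta^*)$, and $\eta^*$ vanishes if $t=0$ or $z_1=0$. In the variables (13), $\eta^*$ is therefore $tr$ times a smooth function. Taylor's formula gives
$$\tilde\kappa=-r^2(t\zeta_0+t^2\Upsilon),$$
with $\Upsilon$ smooth in $(t,\theta,r,x,\zeta)$. Consequently,
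$$Y\cap\{H\le0\}=\Phi(T_{r^2s^*}),\qquad s^*:=(1+\theta)s-t\zeta_0-t^2\Upsilon.$$

Choose $(t,\theta)=\upsilon\,(-\zeta_0,s)$, so that
$$s^*=s+\upsilon(s^2+\zeta_0^2)-\upsilon^2\zeta_0^2\Upsilon.$$
Since $\bar s^2+\bar\zeta_0^2>0$, the equation $s^*=\bar s$ has a smooth solution $\upsilon(r,s,x,\zeta)$ near the base point, and this solution vanishes for $s=\bar s$. With this choice, set $G:=g(x,\Phi(y),z)$. By (14), the event in $\Psi_r$ becomes
$$G\le0\quad\text{on }T_{r^2\bar s}.$$
This index set does not depend on $(s,x,\zeta)$.

*Step 3: applying the estimate.* The map $\Phi$ sends $0$ to $(0,\eta^*)$ and locally preserves $\{w=0\}$. Hence
$$G|_{y=0}=r^2G_0,\qquad\nabla_\eta G|_{y=0}=rG_1$$
with smooth $G_0,G_1$. For $s=\bar s$ we have $\Phi=\mathrm{id}$, and so $(G_0,G_1)=(\zeta_0,\zeta_1)$. We may therefore take $(G_0,G_1,\zeta')$ as the new integration variable, absorbing its smooth Jacobian into the weight.

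Now Lemma 4.1 applies with $\sigma=(s,x)$. Proposition 3.4, applied to $G/\omega_r$ on $E=T_{r^2\bar s}\cap\Omega$, gives a bound independent of $r$. ∎

We next identify the limit of $\Psi_r$. Define $b=b(z')$ and $A=A(z')$ by the expansion
$$g^0(y):=g(0,y,(0,0,z'))=\langle b,w\rangle+A[\eta]+O(\omega^{3/2})\qquad(y\in Y).$$
Let $\hat K(s)$ be the corresponding model set, and put
$$\Psi_0(s):=\int\beta(s,\zeta_0)\,\psi(0,(0,0,\zeta'))\,\mathbf 1_{K(0)}(0,0,\zeta')\,\mathbf 1_{\hat K(s)}(\zeta_0,\zeta_1)\,d\zeta.$$
By (11), we may enlarge $C_1$ so that this integrand also vanishes for $|\zeta_1|>C_1$.

**Lemma 4.3:** *For sufficiently small $\rho$ and $r_0$, one has $|\Psi_r(s,0)-\Psi_0(s)|\le Cr^{1/2}$ for $0<r\le r_0$. In particular, $\Psi_0\in C^{k-1,1}$.*

**Proof:** Restrict to $|(s,\zeta_0)|\le2$, $|\zeta_1|\le C_1$ and $|\zeta'|\le\rho$, and put
$$M_r:=\max_{T_{r^2s}}\frac{g(0,\cdot,z)}{\omega_r}.$$
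By (5), $M_r$ is bounded. Lemma 4.1 for $G=g(0,y,z)$, estimate (8) and a finite covering give, for small $\varepsilon$,
$$\operatorname{vol}\{\zeta\mid|M_r|\le\varepsilon\}\le C\varepsilon.\tag{15}$$

Applying Lemma 3.2 to $g-M_r\omega_r$, we find for a large fixed $L$ that $M_r=\max_YR_r$, where
$$R_r:=\frac{g(0,\cdot,z)-L(h-r^2s)_+}{\omega_r}.$$
Define the bounded functions
$$R^{\rm in}:=\frac{\zeta_0+\langle\zeta_1,\eta\rangle+\hat g-L(\hat h-s)_+}{1+\hat\omega}\ \text{ on }\hat Y,\qquad R^{\rm out}:=\frac{g^0-Lh_+}{\omega}\ \text{ on }Y\setminus\{0\},$$
and put $M_0:=\max\{\sup R^{\rm in},\sup R^{\rm out}\}$. For $L$ large, (11) and Lemma 3.2 show that $M_0\le0$ if and only if both indicators in $\Psi_0$ equal one.

Taylor expansion gives
$$R_r(w,\eta)=\begin{cases}R^{\rm in}(w/r^2,\eta/r)+O(r^{1/2})&\text{if }\omega\le r,\\ R^{\rm out}(w,\eta)+O(r^{1/2})&\text{if }\omega\ge r.\end{cases}$$
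The ranges not covered here are $\hat\omega>1/r$ for $R^{\rm in}$ and $\omega<r$ for $R^{\rm out}$. On these ranges and their boundaries, both functions are within $O(r^{1/2})$ of $(\hat g-L\hat h_+)/\hat\omega$. That quotient is invariant under the dilations $(w,\eta)\mapsto(t^2w,t\eta)$. So each omitted value is within $O(r^{1/2})$ of a value on the corresponding boundary. Hence
$$|M_r-M_0|\le Cr^{1/2}.\tag{16}$$

By (15) and (16), the sets $\{M_r\le0\}$ and $\{M_0\le0\}$ differ by a set of volume $O(r^{1/2})$. The weights differ by $O(r)$. This proves the estimate, and the last claim follows from Lemma 4.2. ∎

### 4.2. Main result

The coefficient of the singular term can be expressed in the original data. For $z\in K^*$, the vector $b(z)$ is determined by
$$\nabla_y\Big(g+\sum_{j\in J}b_jh_j\Big)=0\quad\text{at }(\bar x,\bar y,z),$$
and $A(z)$ is the restriction to $\mathcal T$ of the $y$-Hessian of the same function. Let $\mathcal J(z)$ be the $(d+1)$-dimensional Jacobian of $z\mapsto(g,\nabla_yg|_{\mathcal T})(\bar x,\bar y,z)$. With $\gamma(A,b)$ from (10), put

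$$\gamma:=\int_{K^*}\frac{f(z)}{\mathcal J(z)}\,\gamma\big(A(z),b(z)\big)\,d\mathcal H^{m-d-1}(z).\tag{17}$$

**Theorem 4.4:** *Assume (A1)–(A4), and let $\alpha=1+d/2$. The following statements hold on a neighbourhood of $\bar x$.*

1. *Under the rank-1-CQ, $\varphi$ is Lipschitzian.*
2. *Assume the rank-$(k+2)$-CQ for an integer $k\ge1$. If $k<\alpha$, then $\varphi\in C^{k-1,1}$. If $k>\alpha$, then $\varphi\in C_*^\alpha$.*
3. *Assume the rank-$(k+2)$-CQ for an integer $k>\alpha$, and let $n=1$ and $\kappa'(\bar x)\ne0$. Then, with $S$ from (3) and $\gamma$ from (17),*
$$\varphi-\gamma\,S\circ\kappa\in C_*^{\alpha+\epsilon},\qquad\epsilon:=\frac{k-\alpha}{4k+1}>0.$$
4. *In the situation of statement 3, $\gamma>0$ if and only if there is $z\in K(\bar x)$ with $f(z)>0$ and $\mathcal A(z)=\{\bar y\}$. In that case $\varphi$ is not of class $C_*^{\alpha'}$ near $\bar x$ for any $\alpha'>\alpha$.*

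For $n>1$, statements 3 and 4 apply along every smooth curve through $\bar x$ on which $\kappa$ has nonzero derivative.

**Proof:** By (A2) and the continuity of $g_T$, a finite partition of unity reduces statements 1–3 to weights supported in arbitrarily small neighbourhoods of points $\bar z\in K(0)\cap\operatorname{supp}f$. We write $\varphi_{\bar z}$ for the corresponding part of $\varphi$. If $\mathcal A(\bar z)=\emptyset$, this part is constant. Otherwise, for $(x,z)$ near $(0,\bar z)$, only the indices in a small compact neighbourhood $\Omega$ of $\mathcal A(\bar z)$ matter.

*Statement 1.* By (7), the symmetric difference of $K(x)$ and $K(x')$ is locally contained in $\{z\mid|g_T(x,z)|\le C|x-x'|\}$. The rank-1-CQ gives (a) and (b) of Proposition 3.4, with $k=1$, on $T(x)\cap\Omega$. Now apply (8).

*Statement 2.* First let $0\notin\mathcal A(\bar z)$. Choose $\Omega$ not containing $0$, and a smooth function $\vartheta$ equal to one near $0$ and to zero on $\Omega$. Lemma 3.1, applied to $\tilde h_0=h-a\vartheta$, gives
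$$\Phi_a(T_a)=Y\cap\{h\le a\vartheta\}.$$
The intersection of this set with $\Omega$ is the fixed set $T_0\cap\Omega$. Lemma 3.3 verifies the hypotheses of Proposition 3.4 for $g(x,\Phi_{\kappa(x)}^{-1}(y),z)$ on that set. Hence $\varphi_{\bar z}\in C^{k-1,1}$.

Now let $\bar z\in K^*$. Take $\rho,r_0$ from Lemmas 4.2 and 4.3. Let $\psi$ be the localized density in the coordinates of Section 4.1, with support so small that $|z'|\le\rho$ and $|z_0|\le r_0^2/2$ on it. For small $x$, insert the identity
$$1=\int_0^{r_0}\beta\big(\kappa(x)/r^2,z_0/r^2\big)\,\frac{dr}r.$$
Since $dz=r^{d+2}\,d\zeta=r^{2\alpha}\,d\zeta$, we obtain from (6) that

$$\varphi_{\bar z}(x)=\int_0^{r_0}r^{2\alpha}\,\Psi_r\big(\kappa(x)/r^2,x\big)\,\frac{dr}r.\tag{18}$$

By Lemma 4.2, the function $x\mapsto\Psi_r(\kappa(x)/r^2,x)$ is uniformly bounded and has $C^{k-1,1}$ norm at most $Cr^{-2k}$. If $k<\alpha$, these norms are integrable in (18). If $k>\alpha$, then $\varphi_{\bar z}$ is continuous and
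$$|\Delta_t^k\varphi_{\bar z}|\le C\int_0^{r_0}r^{2\alpha}\min\{1,|t|^kr^{-2k}\}\,\frac{dr}r\le C|t|^\alpha.$$

*Statement 3.* After reparametrization, $\kappa(x)=x$. The parts with $\bar z\notin K^*$ belong to $C^{k-1,1}\subset C_*^{\alpha+\epsilon}$. For $\bar z\in K^*$, replace $\Psi_r(x/r^2,x)$ in (18) by $\Psi_0(x/r^2)$.

Both functions vanish unless $|x|\le2r^2$. By Lemmas 4.2 and 4.3, their difference is $O(r^{1/2})$ and has $C^{k-1,1}$ norm $O(r^{-2k})$. The resulting error $R$ is continuous and satisfies
$$|\Delta_t^kR|\le C\int_0^{r_0}r^{2\alpha}\min\{r^{1/2},|t|^kr^{-2k}\}\,\frac{dr}r\le C|t|^{k(4\alpha+1)/(4k+1)}=C|t|^{\alpha+\epsilon}.$$

The model is homogeneous: $(\zeta_0,\zeta_1)\in\hat K(s)$ if and only if $(r^2\zeta_0,r\zeta_1)\in\hat K(r^2s)$. Undoing the scaling, we get
$$\int_0^{r_0}r^{2\alpha}\,\Psi_0(x/r^2)\,\frac{dr}r=\int\psi(0,(0,0,z'))\,\mathbf 1_{K(0)}(0,0,z')\,\phi_{z'}(x)\,dz'.$$
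Here $\phi_{z'}$ is the function of Lemma 3.5 for $(A(z'),b(z'))$ and $\chi:=\int_0^{r_0}\beta(\cdot/r^2)\,dr/r$, with $\chi(0):=1$. That lemma applies uniformly in $z'$, and $\epsilon<1/4$. So the coefficient of $S$ in $\varphi_{\bar z}$ is
$$\int\psi(0,(0,0,z'))\,\mathbf 1_{K(0)}(0,0,z')\,\gamma(A(z'),b(z'))\,dz'.$$
Changing back to the original variables and summing over the partition of unity gives (17).

*Statement 4.* Suppose that $f(\bar z)>0$ and $\mathcal A(\bar z)=\{0\}$ for some $\bar z\in K(0)$. By the rank condition there is $v$ with
$$\langle\nabla_zg(0,y,\bar z),v\rangle=\omega(y)+O(|y|^3).$$
Since $\omega\in\mathcal I$, we have $v=(0,0,v')$. All $z'$-derivatives of $g^0$ belong to $\mathcal I$ and hence are $O(\omega)$ on $Y$. Therefore, for small $t>0$ and all $z'$ sufficiently near $-tv'$, there is $\varepsilon>0$ such that $g^0+\varepsilon\omega\le0$ on $T_0$. In particular, $(0,0,z')\in K(0)$.

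Lemma 3.2 and a dilation yield $\hat g+\varepsilon\hat\omega\le L\hat h_+$ on $\hat Y$. By the S-lemma there is $\lambda\ge0$ with $\lambda\mu_j\ge b_j+\varepsilon$ for all $j\in J$ and $P_\lambda\succeq2\varepsilon I$. So $\Lambda$ has interior points and $\gamma(A,b)>0$. This holds on an open set of $z'$, whence $\gamma>0$.

Conversely, let $\gamma>0$. In one of the charts there is a set of $\zeta'$ of positive measure on which $\psi(0,(0,0,\zeta'))>0$, $(0,0,\zeta')\in K(0)$ and $\gamma(A,b)>0$. For these $\zeta'$, the set $\hat K(0)\cap\{-2<\zeta_0<-1\}$ has positive measure. Thus, for $s=0$, we have $M_0\le0$ on a set of positive measure on which $\psi(0,(0,0,\zeta'))>0$.

By (15) and (16), the set $\{M_0=0\}$ is null. Hence $\sup R^{\rm out}<0$ for one of these $\zeta'$. This means that $0$ is the only active index for $z=(0,0,\zeta')$.

The final assertion follows from statement 3 and (3). ∎

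**Corollary 4.5:** *Assume (A1)–(A4) and the rank-$(\lfloor d/2\rfloor+4)$-CQ. Then, near $\bar x$, $\varphi$ is $j$ times continuously differentiable for every integer $j<1+d/2$. In particular, it is $C^1$ if $d\ge1$ and $C^2$ if $d\ge3$.*

**Proof:** Take $k=\lfloor d/2\rfloor+2$ in statement 2. ∎

### 4.3. Discussion of hypotheses

- **Non-isolation.** Assumption (A4) cannot be dropped. Let $\bar y$ be isolated and $\nabla\kappa(\bar x)\ne0$, and assume the rank-1-CQ. Put $T':=T(\bar x)\setminus\{\bar y\}$. Lemma 3.1 does not use (A4), and it shows that $T(x)$ has no points near $\bar y$ when $\kappa(x)<0$. By Fatou's lemma and (8), $\varphi$ then jumps by at least
$$\mathbb P\big(\max\nolimits_{T'}g(\bar x,\cdot,\xi)<0<g(\bar x,\bar y,\xi)\big).$$

- **Rank condition.** The rank-1-CQ alone gives nothing beyond statement 1. For $g=z-|y|^2$ and $T(x)=\{y\mid x\le|y|^2\le1\}$ we have $d=p$. Yet $\varphi(x)=\mathbb P(\xi\le x_+)$ has a kink whenever $f(0)>0$. We do not claim that the order $k+2$ is the smallest possible.

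- **Boundedness.** Assumption (A2) holds for every smooth density with compact support. It also holds for every smooth density if $g$ is convex in $z$ and $K(\bar x)$ is nonempty and bounded, because $g_T$ is then continuous and convex in $z$. This covers Gaussian and Student vectors under condition (1) of [8, Theorem 4.5].

- **Affine Gaussian models.** Let $g=\langle u(x,y),z\rangle-u_0(x,y)$, let $\xi$ be a nondegenerate Gaussian vector, and let $u(\bar x,\cdot)$ have the required rank on all of $T(\bar x)$. Then no boundedness is needed. Take an independent random variable $\mathcal R$ with a smooth density compactly supported in $(0,\infty)$, and put $\tilde\xi:=\mathcal R\,(\xi,1)/|(\xi,1)|$. The rapid decay of the Gaussian density and its derivatives implies that $\tilde\xi$ has a smooth, compactly supported density on $\mathbb R^{m+1}$. The constraint $\langle(u,-u_0),\tilde\xi\rangle\le0$ defines the same event and satisfies the same rank condition. So Theorem 4.4 applies, with (17) computed for $\tilde\xi$. The criterion in statement 4 is unchanged.

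- **The singular index.** Assumption (A3) excludes several simultaneous singular indices and degenerate ones. Both occur in generic families with several decision variables, and they are not covered here.

### 4.4. Application

We apply the theorem to the probability that a polynomial with Gaussian coefficients stays below a threshold on a moving set. This shows that the exponent cannot be improved at any transversal crossing.

**Theorem 4.6:** *Let $n=1$, and let $T$ satisfy (A1), (A3), (A4) and $\kappa'(\bar x)\ne0$. Let $D\ge\lfloor d/2\rfloor+3$, let $(\xi_\nu)_{|\nu|\le D}$ be a nondegenerate Gaussian vector, and put*
$$\varphi(x):=\mathbb P\Big(\sum_{|\nu|\le D}\xi_\nu y^\nu\le1\quad\forall\,y\in T(x)\Big).$$
*Then there are $\gamma>0$ and $\epsilon>0$ such that $\varphi-\gamma\,S\circ\kappa\in C_*^{1+d/2+\epsilon}$ near $\bar x$.*

**Proof:** Polynomials of degree $D$ can match any prescribed derivatives of order less than $n_i$ at distinct points $y_i$, provided that $\sum_in_i\le D+1$. Hence $u(y)=(y^\nu)_{|\nu|\le D}$ has rank $D+1\ge\lfloor d/2\rfloor+4$ everywhere. For the coefficients of $1-|y-\bar y|^2$, the only active index is $\bar y$. Theorem 4.4 now applies by the remark on affine Gaussian models. ∎

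Two choices of $T$, both with $\bar x=0$ and $\kappa(x)=x$, illustrate the result.

First, let $T(x)=\{y\mid|y|\le1,\ Q[y]\le x\}$, where $Q$ is nonsingular and not positive definite. The Aubin property fails at the origin, and $d=p$. For $p=2$ and indefinite $Q$, two components merge, and the singular term of $\varphi$ is a positive multiple of $x^2\log(1/|x|)$. For $p\ge3$, the function $\varphi$ is twice continuously differentiable.

Second, let $T(x)=\{y\in[0,1]^p\mid y_1+\dots+y_p\ge-x\}$. This is a Lipschitz family of polytopes with a Slater point, as in [8, Theorem 4.7]. Here $d=0$, so $\varphi-\gamma x_+$ is continuously differentiable with $\gamma>0$. Thus $\varphi$ has a kink at $0$, however large the degree $D$ is.
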